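\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\RC}{R_{\mathrm C}}
\newcommand{\RM}{R_{\mathrm M}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Rigidity of the Equivalence Between Conditional and Marginal Perception Measures in the Rate-Distortion-Perception Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In lossy compression without shared randomness, perception loss can be measured by an optimal transport cost between the laws of the source and reconstruction sequences, either marginally or conditioned on the encoder output. The two resulting rate-distortion-perception (RDP) functions are known to agree under squared error and the squared quadratic Wasserstein distance. We prove a converse. Suppose that the distortion measure and the transport cost are continuous and vanish exactly on the diagonal, and that distortion balls are compact. Then the two functions agree for every finitely supported memoryless vector source, at all positive distortion and perception levels, if and only if the alphabet can be identified with a convex subset of a Hilbert space on which the distortion is the squared distance and the cost is a multiple of it. In particular, conditioning strictly increases the rate of some vector source on every finite alphabet with at least two letters. The same holds for every pair of powers of norms on $\mathbb R^d$, except for the squares of two proportional Euclidean norms. For the uniform Bernoulli source with Hamming distortion and cost, we find exactly where the two functions differ: in the open triangle $0<P<\min\{D,\theta(\frac12-D)\}$, where $\theta\approx0.687$ is an explicit constant.
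\end{abstract}

\section{Introduction}

Rate-distortion-perception (RDP) theory \cite{BM} adds to lossy source coding the requirement that reconstructions be distributed like the source. When this requirement is placed on whole sequences, the optimal tradeoff depends on how much randomness the encoder and decoder share \cite{Saldi,Wagner,Chen}. We assume that they share none, and we compare two forms of the requirement. The \emph{marginal} form compares the laws of the source and reconstruction sequences. The \emph{conditional} form compares these laws given the encoder output, as does a discriminator that sees the codeword \cite{Mentzer}. Salehkalaibar, Chen, Khisti and Yu \cite{SCKY} studied the conditional form for divergences given by optimal transport. They obtained a single-letter formula for its RDP function $\RC(D,P)$ on finite alphabets and in the quadratic case. They also noted that the marginal RDP function satisfies $\RM(D,P)\le\RC(D,P)$, and asked whether this inequality can be strict when $P=0$.

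The known evaluations suggest that conditioning costs nothing. Under squared error, the two functions agree at $P=0$; see \cite[Theorem~1]{Yan21} and \cite[Corollary~1]{SCKY}. If the perception measure is the squared quadratic Wasserstein distance on $\mathbb R^d$, they agree at every $P$. This rests on the interpolation decoder of \cite{Freirich,Yan22} and is recorded in the recent survey \cite[Section~3.3]{CK}. For the uniform Bernoulli source they agree both at $P=0$ and for $P\ge D$ \cite[Section~III]{SCKY}. Qu, Chen, Yu and Xu \cite{Qu} list the relation between the various formulations as an open problem. To our knowledge, no earlier work determines how far the equality extends.

We show that, as a statement about all vector sources, it extends no further than the quadratic case.
\begin{itemize}
\item For continuous distortion measures and costs that satisfy a compactness condition, we characterize when $\RC=\RM$ for all finitely supported vector sources and all $D,P>0$ (Theorem~\ref{thm:main}). The distortion must be a squared Hilbert distance, the cost must be proportional to it, and the alphabet must be convex in that Hilbert space. We assume no symmetry, no linear structure, and no relation between the distortion and the cost.
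\item Consequently, the equality fails for some vector source on every finite alphabet, under squared error on every closed nonconvex subset of $\mathbb R^d$, and for all powers of norms other than the squares of proportional Euclidean norms (Corollary~\ref{cor:examples}). The first step of the proof also answers the question of \cite{SCKY} about $P=0$ (Remark~\ref{rem:zero}).
\item For the uniform Bernoulli source under Hamming distortion and cost, we determine the exact set on which $\RM<\RC$ (Theorem~\ref{thm:binary}). For $0<D<\frac12$ and $0<P<D$ outside this set, we obtain both functions in closed form.
\end{itemize}

The gap comes from rate allocation. A marginal code uses its rate twice, once to describe the source and once to cover the source distribution with its outputs. It may divide these two budgets differently among the parts of a source, whereas a conditional code must divide them in the same way. The extra freedom is worthless only if the returns on the two budgets stand in one fixed ratio for all parts of all sources. This condition is a functional equation for the distortion and the cost, and we solve it.

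Section~\ref{sec:model} gives the model and two preliminary facts. Section~\ref{sec:general} treats general alphabets, Section~\ref{sec:binary} treats the Bernoulli source, and Section~\ref{sec:end} concludes. Proofs are in the appendices.

Notation: Logarithms are natural. We write $H_b$ for the binary entropy function, $d_{\mathrm{TV}}$ for total variation distance, and $\delta_x$ for the point mass at $x$. For distributions $\mu_0,\mu_1$ and $a\in[0,1]$, we put $\mu_a=(1-a)\mu_0+a\mu_1$.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}

Let $\X$ be a Polish space with at least two points. The distortion measure $\Delta$ and the transport cost $c$ are functions from $\X\times\X$ to $[0,\infty)$.

\begin{definition}
The pair $(\Delta,c)$ is \emph{admissible} if both functions are continuous, both vanish exactly on the diagonal, and $\{z:\Delta(x,z)\le r\}$ is compact for every $x\in\X$ and $r\ge0$.
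\end{definition}

On a finite alphabet only the diagonal condition has content. We assume admissibility throughout.

A \emph{vector source} is an i.i.d.\ process $\{X(t)\}$ whose marginal $p_X$ is a finitely supported distribution on $\X^L$ for some $L\ge1$. Its $L$ components may be dependent. We extend $\Delta$ and $c$ to $\X^L$ by averaging over components, and to length-$n$ sequences by summing over time. The perception measure is
\begin{equation}
\phi(p,p')=\min\{\E[c(Y^n,Z^n)]:\ Y^n\sim p,\ Z^n\sim p'\}.
\end{equation}
A code consists of a stochastic encoder $p_{M|X^n}$ with output in a prefix code, and a stochastic decoder $p_{\hat X^n|M}$ with output in $(\X^L)^n$. Its rate is the expected length of $M$ in nats, divided by $n$.

\subsection{Rate-Distortion-Perception Functions}

\begin{definition}
$\RC(D,P)$ is the infimum of the rates of all codes with $\frac1n\E[\Delta(X^n,\hat X^n)]\le D$ and
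\begin{equation}\label{eq:cond}
\tfrac1n\E[\phi(p_{X^n|M},p_{\hat X^n|M})]\le P .
\end{equation}
$\RM(D,P)$ is the same infimum with \eqref{eq:cond} replaced by
\begin{equation}\label{eq:marg}
\tfrac1n\phi(p_{X^n},p_{\hat X^n})\le P .
\end{equation}
\end{definition}

Averaging couplings over $M$ shows that \eqref{eq:cond} implies \eqref{eq:marg}, so $\RM\le\RC$.

For finitely supported signed measures $\xi,\xi'$, put $\Delta(\xi,\xi')=\sum_{x,z}\xi(x)\xi'(z)\Delta(x,z)$. A point used as an argument stands for its point mass. For finitely supported distributions $\mu,\nu$ and $\lambda\in(0,\infty)$, define
\begin{equation}\label{eq:Lambda}
\psi_\lambda(\mu,y)=\min_{z}\{\Delta(\mu,z)+\lambda c(y,z)\},\qquad
\Lambda_\lambda(\mu,\nu)=\sum_y\nu(y)\psi_\lambda(\mu,y).
\end{equation}
Let $\Z_\lambda(\mu,y)$ be the set of minimizers in \eqref{eq:Lambda}, and put $\Lambda_\infty(\mu,\nu)=\Delta(\mu,\nu)$. On $\X^L$ the minimization separates, so $\Lambda_\lambda(\mu,\nu)$ is the average of its values on the $L$ pairs of component marginals.

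\begin{proposition}\label{prop:basic}
Fix a finite set $\mathcal F\subseteq\X$. Let $y\in\mathcal F$, and let $\mu,\mu',\nu$ be distributions on $\mathcal F$.
\begin{enumerate}
\item $\Z_\lambda(\mu,y)$ is nonempty and lies in a compact set that depends only on $\mathcal F$. The function $\Lambda_\lambda(\mu,\nu)$ is Lipschitz, concave in $\mu$, and linear in $\nu$.
\item The right derivative of $a\mapsto\psi_\lambda((1-a)\mu+a\mu',y)$ at $0$ is $\min_{z\in\Z_\lambda(\mu,y)}\Delta(\mu'-\mu,z)$.
\item As $\lambda\to\infty$, the set $\Z_\lambda(\mu,y)$ shrinks to $y$ and $\Lambda_\lambda\to\Lambda_\infty$, uniformly in $\mu$ and $\nu$. As $\lambda\to0$, every limit point of these sets minimizes $\Delta(\mu,\cdot)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:prelim}.
\end{IEEEproof}

The next proposition is a routine adaptation of arguments in \cite{Saldi,Wagner,SCKY,Qu}.

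\begin{proposition}\label{prop:coding}
Fix a vector source.
\begin{enumerate}
\item Suppose that a code of rate at most $R$ and distortion at most $D$ satisfies \eqref{eq:marg}. Then there is a triple $(X,U,Y)$ with $U$ countable, $p_Y=p_X$, $\max\{I(X;U),I(Y;U)\}\le R$, and
\begin{equation}
\E[\Lambda_\lambda(p_{X|U},p_{Y|U})]\le D+\lambda P\quad\text{for all }\lambda\in(0,\infty).
\end{equation}
If the code satisfies \eqref{eq:cond}, one can take $p_{Y|U}=p_{X|U}$.
\item Let $X\leftrightarrow U\leftrightarrow Y$ be a Markov chain with $U$ finite and $p_Y=p_X$. Let $Z=z(U,Y)$ take values in $\X^L$, and put $D=\E[\Delta(X,Z)]$ and $P=\E[c(Y,Z)]$. Then, for every $\epsilon>0$,
\begin{equation}
\RM(D+\epsilon,P+\epsilon)\le\max\{I(X;U),I(Y;U)\}.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:prelim}.
\end{IEEEproof}

\section{General Alphabets}\label{sec:general}

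Our main result identifies the distortion measures and costs for which conditioning never increases the rate.

\begin{theorem}\label{thm:main}
For an admissible pair $(\Delta,c)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\RC(D,P)=\RM(D,P)$ for every vector source and all $D>0$, $P>0$.
\item[(ii)] There are a constant $\gamma>0$ and a bijection $\Phi$ from $\X$ onto a convex subset of a real Hilbert space such that, for all $x,y\in\X$,
\begin{equation}
\Delta(x,y)=\|\Phi(x)-\Phi(y)\|^2,\qquad c(x,y)=\gamma\,\Delta(x,y).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}. That (ii) implies (i) is the known argument of \cite{Yan21,Freirich,Yan22}; the new part is the converse. We test (i) on mixtures of long product distributions. Letting the decoder permute the mixture classes cyclically shows that
\begin{equation}\label{eq:gauge}
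\Delta(x,y)=\|\Phi(x)-\Phi(y)\|^2+g(x)-g(y)
\end{equation}
for some maps $\Phi$ and $g$. Next we let the encoder confuse one pair of classes while the decoder confuses another. This shows that the costs of the two kinds of confusion have a ratio $\tau_\lambda$ that does not depend on the pair. A bootstrap in $\lambda$ excludes $\tau_\lambda=1$. The limit $\lambda\to\infty$ then gives convexity, and the limit $\lambda\to0$ identifies $c$.
\end{IEEEproof}

\begin{corollary}\label{cor:examples}
In each of the following cases, some vector source has $\RM(D,P)<\RC(D,P)$ for some $D>0$ and $P>0$.
\begin{enumerate}
\item $\X$ is finite, and $(\Delta,c)$ is any admissible pair.
\item $\X$ is a closed nonconvex subset of $\mathbb R^d$, and $\Delta=c$ is the squared Euclidean distance.
\item $\X=\mathbb R^d$, $\Delta(x,y)=N_1(x-y)^p$ and $c(x,y)=N_2(x-y)^q$ for norms $N_1,N_2$ and $p,q>0$, unless $p=q=2$ and $N_1,N_2$ are proportional norms induced by an inner product.
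\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

\begin{remark}
It is observed in \cite[Remark~4]{SCKY} that the noise-adding decoder of that paper needs reconstructions that range freely over Euclidean space. Part 2) shows that, for the equality $\RC=\RM$, such a restriction cannot be removed. Squared error with integer-valued pixels already violates the equality for some source, although it holds for every source at $P=0$.
\end{remark}

\begin{remark}\label{rem:zero}
Suppose only that $\RC(D,0)=\RM(D,0)$ for every vector source and all $D>0$. Then Lemma~\ref{lem:test} below still holds for $\lambda=\infty$. The proof is unchanged, except that the reconstruction in Proposition~\ref{prop:coding} is taken to be $Y^n$ itself. This case of the lemma suffices for \eqref{eq:gauge}. So the inequality is strict at $P=0$, for some vector source, whenever $\Delta$ is not of the form \eqref{eq:gauge}. An example is $|x-y|^p$ on $\mathbb R$ with $p>2$, whose square root is not a metric.
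\end{remark}

\section{The Uniform Bernoulli Source}\label{sec:binary}

Theorem~\ref{thm:main} uses sources with many components, and it does not say at which $(D,P)$ the gap occurs. For the finite-alphabet example of \cite{SCKY}, the gap already appears with $L=1$ and can be located exactly. Let $x_*\approx0.682$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:xstar}
(1+x^2)\log\cosh x=x^3,
\end{equation}
and put $\theta=\coth x_*-1\approx0.687$.

\begin{theorem}\label{thm:binary}
Let $\X=\{0,1\}$, let $L=1$, let $X$ be uniform, and let $\Delta=c$ be the Hamming distance. For $0<D<\frac12$ and $P\ge0$, we have $\RM(D,P)<\RC(D,P)$ if and only if
\begin{equation}\label{eq:triangle}
0<P<\min\{D,\ \theta(\tfrac12-D)\}.
\end{equation}
If $\theta(\frac12-D)\le P<D$, then
\begin{equation}\label{eq:closed}
\RM(D,P)=\RC(D,P)=(1-2D+2P)\left[\log2-H_b\!\left(\frac{P}{1-2D+2P}\right)\right].
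\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:binary}. For $0<P<D$, an optimal conditional code time-shares between deterministic decoding and posterior sampling. In the region \eqref{eq:triangle}, a marginal code gains by dividing its two rate budgets differently between these modes. In the region of \eqref{eq:closed}, the sampling mode has rate zero, and a supporting hyperplane shows that no gain is possible.
\end{IEEEproof}

\begin{remark}
The formula for $\RC$ in \cite[Theorem~2]{SCKY} involves a concave envelope. Equation \eqref{eq:closed} evaluates that envelope on part of its domain. It also gives $\RM$ at a positive and active perception constraint outside the quadratic setting.
\end{remark}

\section{Conclusion}\label{sec:end}

Without shared randomness, and among admissible distortion measures and costs, the conditional perception measure is as cheap as the marginal one for all vector sources only in the quadratic Wasserstein geometry over a convex set. Individual sources can satisfy the equality on part of the $(D,P)$ plane, as the Bernoulli source does. We have not estimated the size of the gap. We also do not know which pairs $(\Delta,c)$ give equality for all sources with $L=1$.

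\appendices

\section{Proofs of Propositions~\ref{prop:basic} and~\ref{prop:coding}}\label{app:prelim}

\underline{\textit{Proposition~\ref{prop:basic}}}: Let $r$ be the maximum of $\Delta$ on $\mathcal F^2$. The choice $z=y$ gives a value at most $r$ in \eqref{eq:Lambda}. So we may restrict attention to those $z$ with $\Delta(\mu,z)\le r$ and $c(y,z)\le r/\lambda$. Some $x\in\mathcal F$ has $\mu(x)\ge1/|\mathcal F|$, so these $z$ lie in the compact set
\[
\bigcup_{x\in\mathcal F}\{z:\Delta(x,z)\le r|\mathcal F|\}.
\]
Thus $\psi_\lambda(\cdot,y)$ is a minimum of affine functions over a fixed compact set. This gives part 1), and part 2) is Danskin's formula for such a minimum \cite{Danskin}. Part 3) follows from compactness and continuity. For $\lambda\to\infty$ we use $c(y,z)\le r/\lambda$ and the fact that $c(y,\cdot)$ vanishes only at $y$. For $\lambda\to0$ we use that $c(y,\cdot)$ is bounded on the compact set.

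\underline{\textit{Proposition~\ref{prop:coding}, part 1)}}: Generate $Y^n$ from $\hat X^n$ through an optimal coupling in \eqref{eq:marg}. In the conditional case, generate it from $(M,\hat X^n)$ through the optimal couplings in \eqref{eq:cond}, so that $p_{Y^n|M}=p_{X^n|M}$. In both cases $Y^n\sim p_X^n$, $\E[c(Y^n,\hat X^n)]\le nP$, and $X^n\leftrightarrow M\leftrightarrow(\hat X^n,Y^n)$ is a Markov chain.

Let $T$ be an independent uniform time index. Put $U=(M,T)$, $X=X(T)$, $Y=Y(T)$ and $Z=\hat X(T)$. Since $X^n$ and $Y^n$ are each i.i.d., both $I(X;U)$ and $I(Y;U)$ are at most $H(M)/n\le R$. Since $X$ is independent of $(Y,Z)$ given $U$,
\[
D+\lambda P\ge\E[\Delta(p_{X|U},Z)+\lambda c(Y,Z)]\ge\E[\psi_\lambda(p_{X|U},Y)]=\E[\Lambda_\lambda(p_{X|U},p_{Y|U})].
\]

\underline{\textit{Proposition~\ref{prop:coding}, part 2)}}: Fix $R>\max\{I(X;U),I(Y;U)\}$. Draw $\lceil e^{nR}\rceil$ codewords independently from $p_U^n$, and let $U^n$ be the codeword with a uniform index $M$. Pass $U^n$ independently through the memoryless channels $p_{X|U}$ and $p_{Y|U}$ to get $\tilde X^n$ and $\tilde Y^n$. Put $\hat X(t)=z(U(t),\tilde Y(t))$.

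By the soft covering lemma \cite[Lemma~IV.1]{Cuff}, the laws of $\tilde X^n$ and $\tilde Y^n$ given the codebook approach $p_X^n$ in expected total variation. By the law of large numbers, $\frac1n\Delta(\tilde X^n,\hat X^n)\to D$ and $\frac1nc(\tilde Y^n,\hat X^n)\to P$ in probability. These quantities are bounded, so they also converge in mean. Hence there is a sequence of codebooks along which all four limits hold.

Use maximal couplings to generate $X^n\sim p_X^n$ from $\tilde X^n$ and, separately, $Y^n\sim p_X^n$ from $\tilde Y^n$. Then $X^n\leftrightarrow M\leftrightarrow\hat X^n$ defines a code of rate $R+o(1)$ and distortion $D+o(1)$. The coupling $(Y^n,\hat X^n)$ bounds the left side of \eqref{eq:marg} by $P+o(1)$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Sufficiency}

Assume (ii). Identify $\X$ with $\Phi(\X)$, and rescale $P$ so that $\gamma=1$. Normalize the Hilbert norm on sequences so that its square is the per-symbol distortion. Take a code with distortion at most $D$ that satisfies \eqref{eq:marg}, and construct $Y^n$ as in Appendix~\ref{app:prelim}. Put
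\[
v_1=\E\|X^n-\E[X^n|M]\|^2,\qquad v_2=\E\|Y^n-\E[Y^n|M]\|^2,\qquad v=\min\{v_1,v_2\}.
\]
Conditional independence and Minkowski's inequality give
\[
D\ge v_1+\E\|\hat X^n-\E[X^n|M]\|^2\ge v_1+(\sqrt{v_2}-\sqrt P)_+^2\ge v+(\sqrt v-\sqrt P)_+^2 .
\]
Both $p_{M|X^n}$ and $p_{M|Y^n}$ are encoders for the source, and they induce the same law of $M$. Use one that attains $v$. Let the decoder draw a sample from the posterior and shrink it toward the posterior mean by the factor $s=(1-\sqrt{P/v})_+$, with $s=0$ if $v=0$. By convexity the output lies in the alphabet. The distortion is $v+s^2v\le D$, and the left side of \eqref{eq:cond} is at most $(1-s)^2v\le P$. This proves (i).

\medskip
For the rest of this appendix we assume (i). All distributions on $\X$ are finitely supported.

\subsection{A Family of Test Sources}

Let $S$ be a random variable with finitely many values. Fix positive weights $w_1,\dots,w_k$ with sum $1$, and distributions $\mu_{s,j}$ on $\X$ for each value $s$ and each $j$. For distributions $q,q'$ on the values of $S$, put
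\[
\mu_{q,j}=\sum_sq(s)\mu_{s,j},\qquad \bar\Lambda(q,q')=\sum_{j=1}^kw_j\Lambda_\lambda(\mu_{q,j},\mu_{q',j}).
\]

\begin{lemma}\label{lem:test}
Let $\lambda\in(0,\infty]$ and $R>0$. If $U$ is finite, $p_{S'}=p_S$, and $\max\{I(S;U),I(S';U)\}\le R$, then
\begin{equation}\label{eq:test}
\inf_{V:\ I(S;V)\le R}\E[\bar\Lambda(p_{S|V},p_{S|V})]\le\E[\bar\Lambda(p_{S|U},p_{S'|U})].
\end{equation}
\end{lemma}
\begin{IEEEproof}
By Proposition~\ref{prop:basic}, part 3), it suffices to treat finite $\lambda$. We may assume that $S\leftrightarrow U\leftrightarrow S'$ is a Markov chain. Assign each component $\ell\le L$ to a group $j(\ell)$, so that the fraction in group $j$ tends to $w_j$ as $L\to\infty$. Given $S=s$, let the components $X_\ell$ be independent with laws $\mu_{s,j(\ell)}$. This defines a vector source. Generate $Y$ from $S'$ in the same way, independently. Then $I(X;U)$ and $I(Y;U)$ are at most $R$.

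Apply Proposition~\ref{prop:coding}, part 2), with $z(u,y)\in\Z_\lambda(p_{X|U=u},y)$ and $\epsilon=1/L$. The resulting $D+\lambda P$ tends to the right side of \eqref{eq:test}. By (i), $\RC(D+\epsilon,P+\epsilon)\le R$. Part 1) of the same proposition now gives $V$ with
\begin{equation}\label{eq:V}
I(X;V)\le R+\epsilon,\qquad \E[\Lambda_\lambda(p_{X|V},p_{X|V})]\le D+\lambda P+(1+\lambda)\epsilon .
\end{equation}
Attach $S$ so that $S\leftrightarrow X\leftrightarrow V$ is a Markov chain. Then $I(S;V)\le R+\epsilon$. Since the components are independent given $S$,
\[
\sum_\ell I(X_\ell;V|S)\le I(X;V|S)\le R+\epsilon .
\]
Pinsker's inequality and the convexity of total variation give
\[
\frac1L\sum_\ell\E\big[d_{\mathrm{TV}}(p_{X_\ell|V},\,\mu_{p_{S|V},j(\ell)})\big]\le\sqrt{\frac{R+\epsilon}{2L}} .
\]
As $\Lambda_\lambda$ is Lipschitz, the expectation in \eqref{eq:V} differs from $\E[\bar\Lambda(p_{S|V},p_{S|V})]$ by $o(1)$. Finally, erase $V$ independently with probability $\epsilon/(R+\epsilon)$. This makes $I(S;V)\le R$ and changes the cost by $o(1)$. Let $L\to\infty$.
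\end{IEEEproof}

\subsection{The Form of the Distortion Measure}

\begin{lemma}\label{lem:cyclic}
For $\lambda\in(0,\infty]$, the function $F(\mu)=\Lambda_\lambda(\mu,\mu)$ is concave. Moreover, for any distributions $\nu_s$ indexed by the integers modulo $N\ge2$,
\begin{equation}\label{eq:cyclic}
\sum_s\Lambda_\lambda(\nu_s,\nu_s)\le\sum_s\Lambda_\lambda(\nu_s,\nu_{s+1}).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose that $F$ is not concave. Then, for some $\mu_0,\mu_1$, the function
\[
a\mapsto F(\mu_a)-(1-a)F(\mu_0)-aF(\mu_1)
\]
has a negative minimum at some $a^*\in(0,1)$. Use Lemma~\ref{lem:test} with one group, $S\sim\mathrm{Ber}(a^*)$, class laws $\mu_0,\mu_1$, and $R=\log2$. The posterior probability of $S=1$ has mean $a^*$, so the left side of \eqref{eq:test} is at least $F(\mu_{a^*})$.

Take $U=(S,S')$, where $\Pr\{S=1,S'=0\}=t$. The right side of \eqref{eq:test} is $\E[\Lambda_\lambda(\mu_S,\mu_{S'})]$, which is affine in $t$. At $t=0$ it exceeds $F(\mu_{a^*})$. At $t=a^*(1-a^*)$ the two bits are independent, so it equals $\E[\Lambda_\lambda(\mu_S,\mu_{a^*})]$. This is at most $F(\mu_{a^*})$, by concavity in the first argument. A slightly larger $t$ is feasible and violates \eqref{eq:test}. Hence $F$ is concave.

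For \eqref{eq:cyclic}, take $S$ uniform with class laws $\nu_s$, and put $U=S$, $S'=S+1$ and $R=\log N$. By concavity, the left side of \eqref{eq:test} is at least $\E[F(\nu_S)]$.
\end{IEEEproof}

Inequality \eqref{eq:cyclic} is a cyclic monotonicity condition. The next proof combines two classical ideas: cyclically monotone maps are gradients \cite{Rock}, and symmetric kernels of negative type are squared Hilbert distances \cite{Schoenberg}.

\begin{lemma}\label{lem:hilbert}
There are an injection $\Phi$ of $\X$ into a real Hilbert space and a function $g$ that satisfy \eqref{eq:gauge}.
\end{lemma}
\begin{IEEEproof}
Use \eqref{eq:cyclic} with $\lambda=\infty$. The case $N=2$ gives $\Delta(\xi,\xi)\le0$ for every finitely supported signed measure $\xi$ of total mass zero.

Let $\xi,\xi'$ be two such measures, and let $\mu$ be uniform on a finite set containing their supports. After scaling $\xi$ and $\xi'$ down, the measures
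\[
\nu_s=\mu+\cos(s\omega)\xi+\sin(s\omega)\xi',\qquad\omega=2\pi/N,
\]
are probability distributions for all $N$ and $s$. For $N\ge3$, inequality \eqref{eq:cyclic} becomes
\[
(1-\cos\omega)[\Delta(\xi,\xi)+\Delta(\xi',\xi')]\le\sin\omega\,[\Delta(\xi,\xi')-\Delta(\xi',\xi)].
\]
Divide by $\sin\omega$ and let $N\to\infty$. Then interchange $\xi$ and $\xi'$. We obtain $\Delta(\xi,\xi')=\Delta(\xi',\xi)$.

Fix $o\in\X$. The kernel $-\frac12\Delta(\delta_x-\delta_o,\delta_y-\delta_o)$ is now symmetric and positive semidefinite. It therefore equals $\langle\Phi(x),\Phi(y)\rangle$ for some map $\Phi$ into a Hilbert space. Expanding gives \eqref{eq:gauge} with $g(x)=\frac12[\Delta(x,o)-\Delta(o,x)]$. The map $\Phi$ is injective because $\Delta(x,y)+\Delta(y,x)=2\|\Phi(x)-\Phi(y)\|^2$.
\end{IEEEproof}

From now on we identify the set $\X$ with $\Phi(\X)$, keeping its original topology, and write $m_\mu$ for the mean of $\mu$. By \eqref{eq:gauge},
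\begin{equation}\label{eq:means}
\Delta(\mu-\nu,\mu-\nu)=-2\|m_\mu-m_\nu\|^2 .
\end{equation}

\subsection{The Two Kinds of Confusion Have a Fixed Cost Ratio}

Fix $\lambda\in(0,\infty)$. For a pair $(\mu_0,\mu_1)$, put $f(a,b)=\Lambda_\lambda(\mu_a,\mu_b)$. This function is Lipschitz, concave in $a$, and affine in $b$. Using one-sided derivatives, define
\begin{align}
A&=\partial_a^+f(0,0)-\partial_a^-f(1,1),\\
B&=f(0,1)-f(0,0)+f(1,0)-f(1,1).
\end{align}
Here $A$ is the price of a rare confusion of $\mu_0$ and $\mu_1$ at the encoder, and $B$ is the price of one at the decoder. We have $B\ge0$ by \eqref{eq:cyclic} with $N=2$, and $A\ge B$ by concavity in $a$.

\begin{lemma}\label{lem:ratio}
There is $\tau_\lambda\in[0,1]$ such that $B=\tau_\lambda A$ for every pair $(\mu_0,\mu_1)$.
\end{lemma}
\begin{IEEEproof}
For a given pair, let
\[
e(a,b)=\tfrac12\,[f(a,b)+f(1-a,1-b)-f(0,0)-f(1,1)].
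\]
Then $e(1-a,1-b)=e(a,b)$, and as $a\downarrow0$,
\begin{equation}\label{eq:slopes}
e(0,a)=\tfrac12Ba,\qquad e(a,0)=\tfrac12Aa+o(a),\qquad e(a,a)=\tfrac12(A+B)a+o(a).
\end{equation}
By Lemma~\ref{lem:cyclic}, $e(a,a)$ is concave. Being symmetric about $\frac12$, it is nondecreasing on $[0,\frac12]$.

If the lemma fails, there are two pairs $(\mu^j_0,\mu^j_1)$, $j=1,2$, with $A_j>0$ and $B_1/A_1<B_2/A_2$. Choose positive $w_1,w_2$ with sum $1$ such that $w_1(A_1+B_1)=w_2(A_2+B_2)=:\Gamma$. Then $w_1B_1<w_2B_2$, so we can fix $\Gamma'$ with
\begin{equation}\label{eq:Gamma}
w_1B_1+w_2A_2<\Gamma'<\Gamma .
\end{equation}
Let $S=(S_1,S_2)$ consist of two independent fair bits. For each $j$, use two groups of weight $w_j/2$, with laws $\mu^j_{S_j}$ and $\mu^j_{1-S_j}$. Then
\[
\bar\Lambda(q,q')=J_0+w_1e_1(q_1,q_1')+w_2e_2(q_2,q_2'),
\]
where $J_0$ is a constant and $q_j$ is the probability under $q$ that bit $j$ equals $1$. Take $R=2\log2-H_b(\epsilon)$.

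Let $U$ be uniform on $\{0,1\}^2$. Obtain $S$ from $U$ by flipping the second bit with probability $\epsilon$. Obtain $S'$ from $U$ by flipping the first bit with probability $\epsilon$. Both mutual informations equal $R$. By \eqref{eq:slopes}, the right side of \eqref{eq:test} is
\begin{equation}\label{eq:upper}
J_0+w_1e_1(0,\epsilon)+w_2e_2(\epsilon,0)=J_0+\tfrac12(w_1B_1+w_2A_2)\epsilon+o(\epsilon).
\end{equation}

We now bound the left side. By \eqref{eq:slopes}, monotonicity and symmetry, there is $\eta\in(0,\frac12)$ such that
\[
w_je_j(a,a)\ge\tfrac12\Gamma'\,t(a)\quad\text{for all }a\in[0,1],\qquad t(a):=\min\{a,1-a,\eta\}.
\]
Also $H_b(a)\le H_b(t(a))+t(a)(\log2)/\eta$. Given $V$ with $I(S;V)\le R$, put $a_j=\Pr\{S_j=1|V\}$ and $\zeta=\E[t(a_1)+t(a_2)]$. By Jensen's inequality,
\[
H_b(\epsilon)\le H(S|V)\le\E[H_b(a_1)+H_b(a_2)]\le2H_b(\zeta/2)+\zeta(\log2)/\eta .
\]
The last expression is increasing in $\zeta\in[0,1]$ and is asymptotic to $\zeta\log(1/\zeta)$ as $\zeta\downarrow0$. Hence $\zeta\ge(1-o(1))\epsilon$, uniformly in $V$. The left side of \eqref{eq:test} is therefore at least $J_0+\frac12\Gamma'\epsilon-o(\epsilon)$. For small $\epsilon$, this contradicts \eqref{eq:Gamma} and \eqref{eq:upper}.
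\end{IEEEproof}

\begin{lemma}\label{lem:less}
We have $\tau_\lambda<1$ for every $\lambda\in(0,\infty)$.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:ratio} to $(\delta_x,\delta_y)$ with $x\ne y$. Since $\Z_\lambda(\delta_x,x)=\{x\}$, Proposition~\ref{prop:basic}, part 2), gives $A=\Delta(x,y)+\Delta(y,x)$. Therefore
\begin{equation}\label{eq:points}
\psi_\lambda(\delta_x,y)+\psi_\lambda(\delta_y,x)=\tau_\lambda[\Delta(x,y)+\Delta(y,x)].
\end{equation}
The choice $z=x$ gives $\psi_\lambda(\delta_x,y)\le\lambda c(y,x)$, so $\tau_\lambda\to0$ as $\lambda\to0$. It thus suffices to show that $\tau_\lambda=1$ implies $\tau_{\lambda'}=1$ for $\lambda'=2\lambda/3$.

Suppose that $\tau_\lambda=1$. We always have $\psi_\lambda(\delta_x,y)\le\Delta(x,y)$, so \eqref{eq:points} forces equality. That is,
\[
\Delta(x,y)\le\Delta(x,z)+\lambda c(y,z)\quad\text{for all }x,y,z .
\]
Fix $x\ne y$, let $\mu_a=(1-a)\delta_x+a\delta_y$, and take $a\in[\frac13,\frac23]$. For every $z$,
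\[
\Delta(\mu_a,z)+\lambda'c(x,z)\ge a[\Delta(y,z)+\lambda c(x,z)]\ge a\Delta(y,x)=\Delta(\mu_a,x).
\]
So $\psi_{\lambda'}(\mu_a,x)=\Delta(\mu_a,x)$, and in the same way $\psi_{\lambda'}(\mu_a,y)=\Delta(\mu_a,y)$. Hence $\Lambda_{\lambda'}$ equals the bilinear form $\Delta$ on the segment from $\mu_{1/3}$ to $\mu_{2/3}$. For this pair, \eqref{eq:means} gives $A=B=\frac29\|x-y\|^2>0$. Thus $\tau_{\lambda'}=1$.
\end{IEEEproof}

\subsection{The Alphabet Is Convex}

Let $\mu$ be any distribution, and let $x$ minimize $\Delta(\mu,\cdot)$ over $\X$. A minimizer exists by admissibility. We show that $x=m_\mu$.

Put $\mu_a=(1-a)\delta_x+a\mu$. The point $z=x$ minimizes every term of
\[
(1-a)\Delta(x,z)+a\Delta(\mu,z)+\lambda c(x,z),
\]
so $\psi_\lambda(\mu_a,x)=a\Delta(\mu,x)$. It follows that
\[
\Lambda_\lambda(\mu_a,\mu_b)=a\Delta(\mu,x)+b\,h(a),\qquad h(a):=\Lambda_\lambda(\mu_a,\mu)-a\Delta(\mu,x).
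\]
The function $h$ is concave and Lipschitz. For the pair $(\delta_x,\mu_a)$, we find $A=-a^2h'(a-)$ and $B=a[h(0)-h(a)]$. Lemma~\ref{lem:ratio} gives
\[
\frac{h(a)-h(0)}a=\tau_\lambda\,h'(a-).
\]
Letting $a\downarrow0$ yields $h'(0+)=\tau_\lambda h'(0+)$. By Lemma~\ref{lem:less}, $h'(0+)=0$. By Proposition~\ref{prop:basic}, part 2), this says that
\[
\sum_y\mu(y)\min_{z\in\Z_\lambda(\delta_x,y)}\Delta(\mu-\delta_x,z)=\Delta(\mu,x)
\]
for every finite $\lambda$. As $\lambda\to\infty$, the set $\Z_\lambda(\delta_x,y)$ shrinks to $y$. We obtain $\Delta(\mu-\delta_x,\mu-\delta_x)=0$, and \eqref{eq:means} gives $m_\mu=x\in\X$. Hence $\X$ is convex.

Since $\Delta\ge0$, equation \eqref{eq:gauge} implies $|g(x)-g(y)|\le\|x-y\|^2$. Dividing the segment from $x$ to $y$ into $N$ equal parts improves this bound to $\|x-y\|^2/N$. So $g$ is constant, and $\Delta(x,y)=\|x-y\|^2$.

\subsection{The Cost Is Proportional to the Distortion}

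Write $m=m_\mu$. We now have $\Delta(\mu,z)=\Delta(\mu,m)+\|m-z\|^2$, whose unique minimizer is $z=m$. So $\Z_\lambda(\mu,y)$ shrinks to $m$ as $\lambda\to0$. For $z_\lambda\in\Z_\lambda(\mu,y)$,
\[
\lambda c(y,z_\lambda)\le\psi_\lambda(\mu,y)-\Delta(\mu,m)\le\lambda c(y,m).
\]
Consider the pair $(\delta_z,\mu)$, for any $z\in\X$. The last display and Proposition~\ref{prop:basic}, part 2), show that as $\lambda\to0$,
\[
\frac B\lambda\to\sum_y\mu(y)[c(y,z)-c(y,m)]+c(z,m),\qquad A\to2\|m-z\|^2 .
\]
Taking $\mu=\delta_m$ with $m\ne z$, we see that $\tau_\lambda/\lambda$ converges to some $\gamma>0$. Hence, for all $\mu$ and $z$,
\begin{equation}\label{eq:limit}
\sum_y\mu(y)[c(y,z)-c(y,m)]+c(z,m)=2\gamma\|m-z\|^2 .
\end{equation}
The function $\gamma\Delta$ also satisfies \eqref{eq:limit}. So $\rho=c-\gamma\Delta$ satisfies it with right side zero. The case $\mu=\delta_m$ shows that $\rho$ is antisymmetric, and then $c\ge0$ gives $|\rho|\le\gamma\Delta$.

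Now take $\mu=\frac12(\delta_x+\delta_y)$, and subtract the identities for $z=x$ and $z=y$. The result is
\[
\rho(x,y)=\rho(x,m)+\rho(m,y),\qquad m=\tfrac12(x+y).
\]
After $N$ rounds of bisection, $|\rho(x,y)|\le2^{-N}\gamma\|x-y\|^2$. Thus $\rho=0$, which proves (ii).

\section{Proof of Corollary~\ref{cor:examples}}\label{app:cor}

All three cases are admissible, so it suffices to rule out (ii). Under (ii), $\sqrt\Delta$ is a metric in which any two points have a midpoint.

In case 1), a convex set with two distinct points is infinite. In case 2), metric midpoints are Euclidean midpoints, and a closed set that contains the midpoints of all its pairs is convex.

In case 3), the identity $c=\gamma\Delta$ and homogeneity force $p=q$ and make the norms proportional. The triangle inequality for $\sqrt\Delta$ on three collinear points gives $p\le2$. A midpoint $z$ of $x\ne y$ satisfies $N_1(x-z)=N_1(z-y)=2^{-2/p}N_1(x-y)$, so the triangle inequality for $N_1$ gives $p\ge2$. Thus $(\mathbb R^d,N_1)$ embeds isometrically in a Hilbert space. There, the squared diagonals of a quadrilateral sum to at most its squared sides. The quadrilateral $0,x,x+y,y$ gives
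\[
N_1(x+y)^2+N_1(x-y)^2\le2N_1(x)^2+2N_1(y)^2 .
\]
Replacing $(x,y)$ by $(x+y,x-y)$ gives the reverse inequality. So $N_1$ obeys the parallelogram law and is induced by an inner product.

\section{Proof of Theorem~\ref{thm:binary}}\label{app:binary}

We use the following results of \cite[Theorem~1, Propositions~2 and~3, Section~III]{SCKY}. On a finite alphabet, $\RC(D,P)$ is the minimum of $I(X;U)$ over Markov chains $X\leftrightarrow U\leftrightarrow\hat X$ with finite $U$ such that
\[
\E[\Delta(X,\hat X)]\le D,\qquad\E[\phi(p_{X|U},p_{\hat X|U})]\le P .
\]
The minimum is attained and is convex in $(D,P)$. For the present source, $\RC(D,0)=\RM(D,0)$. For $P\ge D$, the function $\RC$ equals the classical rate-distortion function, and therefore so does $\RM$. It remains to treat $0<P<D<\frac12$.

\subsection{Preliminaries}

Describe a distribution $\mu$ on $\{0,1\}$ by its bias $\mu(0)-\mu(1)$, and put $r(u)=\log2-H_b(\frac{1-u}2)$. Then $r'(u)=\artanh u$, $r(u)\ge u^2/2$, and $r(u)=u^2/2+O(u^4)$. For $x>0$,
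\begin{equation}\label{eq:conj}
\min_u\left\{\frac{1-u}2+\frac{r(u)}{2x}\right\}=\frac{x-\log\cosh x}{2x},\qquad\text{attained at }u=\tanh x .
\end{equation}
If $\mu$ has bias $u\ge0$ and $\nu$ has bias $v$, then \eqref{eq:Lambda} gives
\begin{equation}\label{eq:binL}
\Lambda_\lambda(\mu,\nu)=\min\left\{\frac{1-uv}2,\ \frac{1-u}2+\lambda\frac{1-v}2\right\}.
\end{equation}
For $u<0$, change the signs of both $u$ and $v$.

Define
\begin{equation}\label{eq:lamx}
\lambda(x)=\frac{\log\cosh x}{x-\log\cosh x},
\end{equation}
so that $1+\lambda(x)$ times the minimum in \eqref{eq:conj} equals $\frac12$. The inequality $\lambda(x)\ge x^2$ is equivalent to
\[
\frac{\log\cosh x}{x^2}\Big(x+\frac1x\Big)\ge1 .
\]
Both factors are positive and strictly decreasing on $(0,1]$; the first equals $\int_0^1s\,\frac{\tanh(sx)}{sx}\,ds$. Their product falls from $\infty$ to $2\log\cosh1<1$. So \eqref{eq:xstar} has a unique root $x_*$ in $(0,1)$. For $x\in(0,1]$, we have $\lambda(x)\ge x^2$ if and only if $x\le x_*$.

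We will use schemes that consist of finitely many \emph{modes}. Mode $k$ has a probability $w_k$ and two biases $u_k,v_k$. Let $U$ consist of the mode and an independent fair bit $W$. In mode $k$, obtain $X$ and $Y$ by flipping $W$ independently, with probabilities $\frac{1-u_k}2$ and $\frac{1-v_k}2$. Then $X$ and $Y$ are uniform, and
\[
I(X;U)=\sum_kw_kr(u_k),\qquad I(Y;U)=\sum_kw_kr(v_k).
\]
There are two types of mode.
\begin{itemize}
\item A \emph{deterministic} mode outputs $Z=W$. It has distortion $\frac{1-u_k}2$ and cost $\frac{1-v_k}2$.
\item A \emph{sampling} mode outputs $Z=Y$. It has distortion $\frac{1-u_kv_k}2$ and cost $0$.
\end{itemize}
Proposition~\ref{prop:coding}, part 2), applies to every such scheme. If $v_k=u_k$ for all $k$, the scheme is also feasible in the formula for $\RC$.

Finally, put
\begin{equation}\label{eq:wu}
\bar w=1-2D+2P,\qquad\bar u=\frac{1-2D}{1-2D+2P}.
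\end{equation}
These lie in $(0,1)$ and form the unique solution of $D=\frac{1-wu}2$ and $P=w\frac{1-u}2$. Note that $P\ge\theta(\frac12-D)$ if and only if $\bar u\le\tanh x_*$.

\subsection{The Case $\theta(\frac12-D)\le P<D$}

Use a deterministic mode with probability $\bar w$ and both biases $\bar u$, and a sampling mode with both biases zero. This gives $\RC(D,P)\le\bar w\,r(\bar u)$, which is the right side of \eqref{eq:closed}.

For the converse, put $x=\artanh\bar u\le x_*$ and $\lambda=\lambda(x)\ge x^2$. We claim that, for all $\mu,\nu$ with biases $u,v$,
\begin{equation}\label{eq:plane}
\Lambda_\lambda(\mu,\nu)+\frac{r(u)+\lambda r(v)}{2x}\ge\frac12 .
\end{equation}
For the second term in the minimum \eqref{eq:binL}, this follows from \eqref{eq:conj} and \eqref{eq:lamx}. For the first term, it follows from
\[
\frac{r(u)+\lambda r(v)}{2x}\ge\frac{u^2+\lambda v^2}{4x}\ge\frac{\sqrt\lambda}{2x}|uv|\ge\frac{|uv|}2 .
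\]
Average \eqref{eq:plane} over the variable $U$ of Proposition~\ref{prop:coding}, part 1). This gives
\[
D+\lambda P+\frac{1+\lambda}{2x}\RM(D,P)\ge\frac12 .
\]
By \eqref{eq:conj} and \eqref{eq:lamx}, this holds with equality when $\RM(D,P)$ is replaced by $\bar w\,r(\bar u)$. Hence $\RM(D,P)\ge\bar w\,r(\bar u)$, and \eqref{eq:closed} follows.

\subsection{The Case $0<P<\min\{D,\theta(\frac12-D)\}$}

\underline{\textit{The optimal conditional scheme}}: Put $R=\RC(D,P)>0$. The convex nonincreasing function $\RC$ has a subgradient at $(D,P)$. Its first coordinate is negative, because $\RC(\frac12,P)=0$. So there are $\sigma>0$ and $\lambda\ge0$ such that every single-letter conditional scheme, with information $R'$, distortion $D'$ and perception loss $P'$, satisfies
\begin{equation}\label{eq:support}
D'+\lambda P'+\sigma R'\ge D+\lambda P+\sigma R .
\end{equation}
Fix a minimizer for $\RC(D,P)$. By \eqref{eq:support}, its distortion is exactly $D$. If $\lambda>0$, its perception loss is exactly $P$.

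Consider a value of $U$ of positive probability. Let $u\in[0,1]$ be the absolute value of the bias of its posterior. Let $b$ be the probability that the decoder outputs the less likely symbol. This value contributes
\begin{equation}\label{eq:local}
\frac{1-u}2+ub+\lambda\Big|\frac{1-u}2-b\Big|+\sigma r(u)
\end{equation}
to the left side of \eqref{eq:support}. Any single pair $(u,b)$ defines a valid scheme when it is used with both labelings of the symbols. Hence every value of $U$ minimizes \eqref{eq:local} over $[0,1]^2$.

For $u>\lambda$ the unique best choice is $b=0$, and for $u<\lambda$ it is $b=\frac{1-u}2$. Minimizing over $b$ leaves
\[
G(u)=\min\left\{\frac{1-u^2}2,\ (1+\lambda)\frac{1-u}2\right\}+\sigma r(u).
\]
The point $u=1$ does not minimize $G$, since $r'(1-)=\infty$. Nor does $u=\lambda$ when $\lambda<1$. Indeed, for $0<\lambda<1$ the slope of $G$ drops there by $\frac{1-\lambda}2$, and for $\lambda=0$ we have $G'(0+)=-\frac12$. Thus the minimizer has the same performance as a list of deterministic modes ($u_k>\lambda$) and sampling modes ($u_k<\lambda$), all with $v_k=u_k$.

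A deterministic mode contributes equally to distortion and perception loss. Since $P<D$, a sampling mode must occur, and so $\lambda>0$. The perception loss is then exactly $P>0$. So a deterministic mode also occurs, and $\lambda<1$. Stationarity of $G$ gives
\begin{equation}\label{eq:stat}
\artanh u_k=x:=\frac{1+\lambda}{2\sigma}\ \ \text{(deterministic)},\qquad u_k=\sigma\artanh u_k\ \ \text{(sampling)}.
\end{equation}
In particular, we may merge the deterministic modes into one. We now lower the distortion while keeping $I(X;U)=I(Y;U)=R$ and $\E[c(Y,Z)]=P$.

\underline{\textit{Some sampling mode has $u_k>0$}}: Keep all probabilities and all biases $v_k$ fixed. Move an amount $\epsilon$ of $I(X;U)$ from this mode to the deterministic mode, by changing their first biases. By \eqref{eq:stat}, the distortion changes by
\[
\epsilon\left(\frac{u_k}{2\artanh u_k}-\frac1{2x}\right)+o(\epsilon)=\epsilon\left(\frac\sigma2-\frac\sigma{1+\lambda}\right)+o(\epsilon).
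\]
This is negative for small $\epsilon>0$, because $\lambda<1$.

\underline{\textit{All sampling modes have $u_k=0$}}: Merge them into one mode. By \eqref{eq:wu}, the deterministic mode has probability $\bar w$ and bias $\bar u=\tanh x$, so $x>x_*$. The equality $G(0)=G(\bar u)$ and \eqref{eq:conj} give $\lambda=\lambda(x)$. It follows that $\lambda<x^2$: for $x\le1$ this holds because $x>x_*$, and for $x>1$ because $\lambda<1$.

Give the sampling mode the biases $(\sqrt\lambda\,\epsilon,\epsilon)$. This changes both mutual informations by $O(\epsilon^2)$. Let $(w,u,v)$ be the probability and biases of the deterministic mode, so that the sampling mode has probability $1-w$. At $(\bar w,\bar u,\bar u)$, the map
\[
(w,u,v)\mapsto\Big(w\,r(u),\ w\,r(v),\ w\frac{1-v}2\Big)
\]
has Jacobian determinant $\frac12\bar w^2x\,[r(\bar u)+x(1-\bar u)]>0$. By the implicit function theorem, a change of order $\epsilon^2$ in $(w,u,v)$ restores both mutual informations to $R$ and keeps the cost at $P$.

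Consider the quantity
\[
\E[\Delta(X,Z)]+\lambda\E[c(Y,Z)]+\frac{I(X;U)+\lambda I(Y;U)}{2x},
\]
which equals $\frac12$ before the perturbation. It is an average over the two modes. By \eqref{eq:conj} and \eqref{eq:lamx}, the deterministic mode contributes $\frac12+O(\epsilon^4)$. The sampling mode contributes
\[
\frac12-\frac{\sqrt\lambda}2\Big(1-\frac{\sqrt\lambda}x\Big)\epsilon^2+O(\epsilon^4).
\]
Since $\sqrt\lambda<x$ and $\bar w<1$, the average is below $\frac12$ for small $\epsilon>0$. All terms other than the distortion are unchanged, so the distortion has strictly decreased.

\underline{\textit{Conclusion}}: In both cases, add a sampling mode with zero biases and small probability, scaling down the other probabilities. The distortion stays below $D$, the cost falls below $P$, and both mutual informations fall below $R$. Proposition~\ref{prop:coding}, part 2), gives $\RM(D,P)<R=\RC(D,P)$.

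\end{document}
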